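# Generalized Assignment with Divisible Item Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Max-Profit Generalized Assignment Problem* (GAP), items are assigned to capacitated bins so as to maximize the total profit. The best published approximation ratio exceeds $1-1/e\approx 0.632$ by a very small constant. Beniaminy showed that the problem is APX-hard already with assignment restrictions and item sizes 1 and 3. We ask how well it can be approximated when, as in those instances, the item sizes divide one another.

Our main result is a deterministic $0.729$-approximation algorithm for *divisible* instances. In these, the items have one common order along which the sizes in every bin form a divisibility chain. Bin-independent sizes that are powers of two are an example. Capacities, profits and assignment restrictions are arbitrary.

For two bin-independent sizes $1$ and $r\ge2$, we show that the integrality gap of the configuration LP is exactly $4/5$, and we give a randomized $0.826$-approximation algorithm. We also give an instance with sizes $1,4,8$ and gap $15/19$. This improves the upper bound of $4/5$ of Feige and Vondrák on the integrality gap for general GAP.

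## 1 Introduction

Memory blocks, disk pages and virtual machines commonly come in sizes of which each is a multiple of the next. Such sizes make several packing problems easy: both bin packing [9] and the multiple knapsack problem [10] become solvable in polynomial time.

Assignment restrictions change this. In his thesis, Beniaminy [4, Theorem 5.1] proved that the *Multiple Knapsack with Assignment Restrictions* problem (MKAR) is APX-hard with item sizes 1 and 3. He also gave two algorithms that apply to MKAR, and neither benefits from divisibility.

The first rounds a flow relaxation and has ratio $1/2$. That relaxation can lose almost a factor of two on a single bin of capacity $r$ with two unit-profit items of sizes $1$ and $r$. The second samples a set of items for each bin from the configuration LP and has ratio $1-1/e$. Such sampling can lose almost a $1/e$ fraction of a fractional solution even when all sizes are equal.

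We therefore ask:

> *Once assignment restrictions are present, does divisibility of the sizes still help, and how strong is the configuration LP on such instances?*

We show that it helps considerably. We determine the strength of the LP exactly for two sizes, and to within about $0.06$ for any number of sizes.

Section 2 gives the definitions, earlier results and our results. Section 3 contains the algorithm for divisible instances, and Section 4 treats two sizes. Section 5 gives the instances that bound the integrality gap from above.

## 2 Problems Considered

### 2.1 GAP and its configuration LP

**Generalized Assignment Problem (GAP):**

*Instance:* A set $I$ of $n$ items and a set $J$ of $m$ bins. Bin $j$ has a capacity $c(j)$ and a set $I(j)\subseteq I$ of admissible items. An item $i\in I(j)$ has size $\ell(i,j)>0$ and profit $p(i,j)\ge0$ in bin $j$.

*Objective:* Choose disjoint sets $S_j\subseteq I(j)$ with $\sum_{i\in S_j}\ell(i,j)\le c(j)$ for all $j$, of maximum total profit.

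All data are integers. We assume that every admissible item fits in its bin, and we put $p(i,j)=0$ for $i\notin I(j)$. MKAR is the case in which sizes and profits do not depend on the bin.

We denote the optimal profit by $opt$. A $\beta$-approximation algorithm runs in polynomial time and obtains profit at least $\beta\cdot opt$, in expectation if it is randomized.

Let $\Pi_j$ be the family of subsets of $I(j)$ that fit in bin $j$, including the empty set. The *configuration LP* is

$$
\begin{array}{lll}
\max & \sum_{i,j}p(i,j)\,x_{ij}\\
\text{s.t.} & x_{ij}=\sum_{S\in\Pi_j:\ i\in S}y_{S,j} & \forall i\in I,\ j\in J\\
& \sum_{j}x_{ij}\le1 & \forall i\in I\\
& \sum_{S\in\Pi_j}y_{S,j}=1 & \forall j\in J\\
& y\ge0.
\end{array}\tag{1}
$$

Let $\nu$ be its optimal value. The *integrality gap* of a class of instances is the infimum of $opt/\nu$ over the class. A solution of (1) of value at least $(1-\varepsilon)\nu$ can be computed deterministically in time polynomial in the input size and $1/\varepsilon$. See [4, 17] for bin-independent profits and [13] for the general case.

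### 2.2 Divisible instances

**Definition 2.1** *An instance of GAP is* divisible *if the items can be numbered $1,\dots,n$ so that $\ell(i',j)$ divides $\ell(i,j)$ whenever $i<i'$ and $i,i'\in I(j)$.*

If such a numbering exists, it can be found by topological sorting: put $i$ before $i'$ whenever some bin admits both and $i$ is larger there. Every instance whose sizes are bin-independent and form a divisibility chain is divisible. Nothing is assumed about the capacities, the profits, the sets $I(j)$ or the number of distinct sizes.

**Definition 2.2** *For an integer $r\ge2$, a* $\{1,r\}$-instance *is an instance in which each item is either* small, *of size 1 in every bin, or* big, *of size $r$ in every bin.*

Profits may still depend on the bin. Any two bin-independent sizes of which one divides the other reduce to this form by scaling.

### 2.3 Previous work

A $1/2$-approximation for GAP follows from Shmoys and Tardos [20], as shown by Chekuri and Khanna [8]. The ratio $1-1/e$ was obtained for bin-independent profits in [4, 17], and for all of GAP by Fleischer, Goemans, Mirrokni and Sviridenko [13].

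Feige and Vondrák [11] improved the ratio by a very small constant, and gave an instance on which (1) has gap $4/5$. A recent paper of Viswanathan [21] lists these as the best known bounds. Ratios above $10/11$ are NP-hard to achieve [7], and so are ratios above $129/145$ under the Unique Games Conjecture [21].

Aerts, Korst and Spieksma [1] obtained the ratio $2/3$ for problems with sizes 1 and 2 and bins of capacity 2. For divisible instances, and even for $\{1,r\}$-instances with general $r$, we know of no earlier ratio better than the one for general GAP.

### 2.4 This work: new results for divisible sizes

| Instances | Approximation ratio | Integrality gap of (1) |
|---|---|---|
| Divisible | $0.729$, deterministic | between $35/48\approx0.729$ and $15/19\approx0.789$ |
| Sizes $\{1,r\}$, any $r\ge 2$ | $0.826$, randomized | exactly $4/5$ |

The bound $15/19$ is also a new upper bound on the integrality gap for general GAP.

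Our main algorithm adapts a framework that Braverman, Derakhshan, Pollner, Saberi and Wajc [5] developed for online matching. Bins make fractional offers to each item, the offers are rounded in order of profit, and surplus reservations are discarded. They too use a variance bound, among other estimates. The idea of giving less to early items in order to give more to later ones is due to Naor, Srinivasan and Wajc [16].

The new ingredient is Proposition 3.4. It turns any distribution over the feasible sets of a divisible knapsack into offers whose mean compensates for their variance, and its loss does not grow with the number of sizes. Its update rule resembles the merging of two processors in the scheduling algorithm of Gonzalez and Sahni [15].

Section 4 uses pipage rounding [3, 6, 14] and the continuous greedy algorithm [6] with the time-dependent weights of Feldman [12]. Scaling down one part of a fractional solution in favor of another is an idea used for facility location by Ageev and Sviridenko [2].

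## 3 A 0.729-Approximation Algorithm for Divisible GAP

**Theorem 3.1** *There is a deterministic polynomial-time algorithm that, given a divisible instance of GAP, finds a feasible assignment of profit at least $0.729\,\nu$. The integrality gap of (1) on divisible instances is at least $35/48$.*

Fix a solution $(x,y)$ of (1), and number the items as in Definition 2.1. Throughout this section,

$$\rho=\frac{35}{48},\qquad \lambda=\frac{13}{14},\qquad \psi(Y)=E[Y]-\lambda\operatorname{Var}(Y).$$

### 3.1 Offers

The items are processed in order. Each bin $j$ keeps a residual capacity $R_j$, initially $c(j)$.

A *policy* for bin $j$ specifies, for each $i\in I(j)$, a nondecreasing function $o_{ij}:\{0,1,2,\dots\}\to[0,1]$ with $o_{ij}(0)=0$. When item $i$ is processed, the bin makes the *offer*

$$Y_{ij}=o_{ij}\big(\lfloor R_j/\ell(i,j)\rfloor\big).$$

For $i\notin I(j)$ the offer is 0. In a *solo run* of the policy, the bin then *reserves* space for $i$ with probability $Y_{ij}$, which decreases $R_j$ by $\ell(i,j)$. By divisibility, $R_j\equiv c(j)\pmod{\ell(i,j)}$ just before and just after an item $i\in I(j)$ is processed.

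An item whose offers sum to $W$ will be credited with the fraction $\min(1,W)$. The following form of Scarf's inequality [18] shows why $\psi$ is a useful measure of an offer.

**Lemma 3.2** *Let $a\le\rho$, and let $W$ be a random variable with $\psi(W)\ge a$. Put $t=1+E[W]-2a$ and*

$$Q(w)=1-\frac{(1+t-w)^2}{4t}.$$

*Then $t>0$, $Q(w)\le\min(1,w)$ for all $w$, and $E[Q(W)]\ge a$.*

**Proof:** Let $b=1-a\ge13/48$ and $d=E[W]-a\ge0$. Then $t=b+d>0$. Clearly $Q(w)\le1$, and $Q(w)\le w$ because $(t+(1-w))^2\ge4t(1-w)$.

Since $1/\lambda=14/13\le13/12\le4b$, we have $\operatorname{Var}(W)\le d/\lambda\le4bd$. Also $1+t-E[W]=2b$. Hence

$$E[Q(W)]\ge1-\frac{4b^2+4bd}{4(b+d)}=1-b=a.\qquad\square$$

Note that $\psi$ is additive over independent random variables. So our aim is to design, for each bin separately, a policy with $\psi(Y_{ij})\ge\rho x_{ij}$ for all $i$, up to a small rounding error.

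### 3.2 A policy for one bin

For $u\in[0,1]$ define

$$\kappa(u)=\max\Big\{0,\ \frac{u^3}{3}-\frac1{24}\Big\},\qquad G(u)=u-\lambda\big(u(1-u)+\kappa(u)\big).$$

Then $G(0)=0$ and $G(1)=1-\frac{13}{14}\cdot\frac7{24}=\rho$. The derivative of $G$ is $1-\lambda+2\lambda u$ for $u<1/2$, and $1-\lambda(1-u)^2$ for $u>1/2$. Thus $G$ is strictly increasing and 1-Lipschitz.

Informally, $G(u)$ is the total $\psi$-value that can still be drawn from a slot that is free with probability $u$. The next lemma describes an offer made from two slots, free with probabilities $u$ and $v$, that leaves one slot free with probability $w$.

**Lemma 3.3** *Let $1\ge u\ge w\ge v\ge0$ with $u>v$, and let $\theta=(u-w)/(u-v)$. Let $Y$ equal 1 with probability $v$, equal $\theta$ with probability $u-v$, and equal 0 otherwise. Then*

$$\psi(Y)\ge G(u)+G(v)-G(w).$$

**Proof:** Put $a=u-w$ and $D=u-v$. Then $E[Y]=v+a=u+v-w$ and $\operatorname{Var}(Y)=v+a^2/D-(v+a)^2$. Expanding gives

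$$\operatorname{Var}(Y)=u(1-u)+v(1-v)-w(1-w)+\Gamma,\qquad\text{where }\ \Gamma=(2D-1)\,a\,(1-a/D).$$

Since $\kappa(v)\ge0$, it suffices to prove $\Gamma\le\kappa(u)-\kappa(w)$.

If $D\le1/2$ then $\Gamma\le0$, and the claim holds because $\kappa$ is nondecreasing. So let $D>1/2$. Then $u\ge D>1/2$. The factors $2D-1$ and $1-a/D$ are nonnegative, and they do not decrease when $D$ is replaced by $u$. Therefore

$$\Gamma\le\frac{(2u-1)\,aw}{u}.$$

If $w\ge1/2$, then $u^2\ge2u-1$ gives

$$\kappa(u)-\kappa(w)=\frac{a(u^2+uw+w^2)}3\ge auw\ge\Gamma.$$

If $w<1/2$, then $\kappa(w)=0$. As $a+w=u$, we have $aw\le u^2/4$, and so

$$\Gamma\le\frac{u(2u-1)}4=\kappa(u)-\frac{(u-1/2)^3}{3}\le\kappa(u).\qquad\square$$

**Proposition 3.4** *Let $1/\delta$ be a positive integer. For each bin $j$ one can compute, in time polynomial in the input size and $1/\delta$, a policy whose solo run satisfies*

$$\psi(Y_{ij})\ge\rho x_{ij}-\delta\qquad\text{for all } i\in I.$$

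*At each point of the solo run, $R_j$ has at most $n+1$ possible values.*

**Proof:** We omit the index $j$ and consider only admissible items, since the claim is trivial for the others. Let $S$ be a random feasible set drawn from the distribution $y_{\cdot,j}$, so that $\Pr[i\in S]=x_i$. The set $S$ is used only in the analysis.

Consider the moment before an item $i$ of size $s$ is processed. Let

$$N=\lfloor R/s\rfloor,\qquad L=\Big\lfloor\Big(c-\sum_{i'\in S,\ i'<i}\ell(i')\Big)\Big/s\Big\rfloor,\qquad \pi_h=\Pr[N\ge h].$$

Thus $N$ and $L$ count the free slots of size $s$ in the solo run and in the LP solution, respectively. We maintain that every $\pi_h$ is a multiple of $\delta$, and that

$$\rho\,E[\min(k,L)]\le\sum_{h=1}^kG(\pi_h)\qquad\text{for all integers }k\ge1.\tag{2}$$

For the first item $N=L=\lfloor c/s\rfloor$, so (2) holds with equality.

*The offer to item $i$.* If $x_i=0$, we offer 0, and neither count changes. Suppose $x_i>0$. Since $i\in S$ implies $L\ge1$, inequality (2) with $k=1$ gives $\rho x_i\le G(\pi_1)$. Hence there is an $h\ge1$ with

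$$G(\pi_h)\ge\rho x_i>G(\pi_{h+1}).$$

Put $u=\pi_h$ and $v=\pi_{h+1}$, so $u>v$. The number $G(u)+G(v)-\rho x_i$ lies in $[G(v),G(u))$. Let $w$ be the least multiple of $\delta$ in $[v,u]$ for which $G(w)$ is at least this number. As $G$ is 1-Lipschitz,

$$\rho x_i-\delta\le G(u)+G(v)-G(w)\le\rho x_i.\tag{3}$$

Define

$$o_i(N)=\begin{cases}0&N<h,\\ (u-w)/(u-v)&N=h,\\ 1&N>h.\end{cases}$$

This offer has the distribution in Lemma 3.3. So $\psi(Y_i)\ge\rho x_i-\delta$ by (3).

*The invariant after item $i$.* Let $N'$ and $L'=L-\mathbf 1[i\in S]$ be the two counts after item $i$, still measured in slots of size $s$. The probabilities $\pi'_k=\Pr[N'\ge k]$ form the sequence

$$\pi_1,\dots,\pi_{h-1},\ w,\ \pi_{h+2},\pi_{h+3},\dots$$

For $k<h$, inequality (2) persists because $L'\le L$. For $k\ge h$, we use

$$\min(k,L')\le\min(k+1,L)-\mathbf 1[i\in S].$$

Taking expectations, and applying (2) and then (3), we get

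$$\rho\,E[\min(k,L')]\le\sum_{g=1}^{k+1}G(\pi_g)-\rho x_i\le\sum_{g=1}^kG(\pi'_g).$$

*Passing to the next size.* The next admissible item has size $s'=s/r$ for some integer $r\ge1$. Both residual capacities are congruent to $c$ modulo $s$. So the new counts are $rN'+b$ and $rL'+b$, with the same constant $b=\lfloor(c\bmod s)/s'\rfloor$.

Let $Z$ be a nonnegative integer random variable with $\Pr[Z\ge g]=G(\pi'_g)/\rho$ for all $g\ge1$. We have just shown that $E[\min(k,L')]\le E[\min(k,Z)]$ for all $k$.

For a fixed $k$, the function $z\mapsto\min(k,rz+b)$ on the nonnegative integers is nondecreasing, concave and eventually constant. It is therefore a constant plus a nonnegative combination of functions $\min(k',z)$ with integer $k'\ge1$. Consequently

$$E[\min(k,rL'+b)]\le E[\min(k,rZ+b)]=\sum_{g=1}^k\Pr[rZ+b\ge g].$$

The condition $rz+b\ge g$ is the threshold condition $z\ge\lceil(g-b)/r\rceil$. Hence

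$$\Pr[rZ+b\ge g]=G\big(\Pr[rN'+b\ge g]\big)/\rho,$$

where for $g\le b$ we use $G(1)=\rho$. This proves (2) for the next item. All the new probabilities are multiples of $\delta$.

*Running time.* Each item adds at most one new value, namely $w$, to the set of tail probabilities. So the support of $R$ grows by at most one point per item. We store the distribution of $R$ by its support, and each step then takes polynomial time. $\square$

### 3.3 Rounding the offers

The bins have to coordinate their reservations, so that an item is packed whenever its offers sum to at least 1. The next lemma is what keeps this coordination from hurting later items.

**Lemma 3.5** *Let $i\in I(j)$ and $i'>i$. Let $\mu_j(R)$ be the expectation of $Y_{i'j}$ in a solo run that starts just after item $i$ with residual capacity $R$. Then $\mu_j$ is nondecreasing on the set $P_i=\{R\ge0: R\equiv c(j)\pmod{\ell(i,j)}\}$.*

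**Proof:** The offer to $i'$ is a nondecreasing function of the residual capacity just before $i'$. We go backwards through the admissible items $k$ with $i<k<i'$.

Let $s=\ell(k,j)$. Suppose that the expected offer $\mu$, as a function of the residual capacity after $k$, is nondecreasing on $P_k$. Let $\bar\mu$ be the corresponding function before $k$. For $R\in P_k$, the value $\bar\mu(R)$ is a convex combination of $\mu(R-s)$ and $\mu(R)$, and it equals $\mu(R)$ if $R<s$. Hence

$$\bar\mu(R)\le\mu(R)\le\bar\mu(R+s),$$

so $\bar\mu$ is nondecreasing on $P_k$. By divisibility, $P_k$ contains the corresponding set of every earlier admissible item, and the induction continues. $\square$

**Proof of Theorem 3.1:** Compute a solution of (1) of value at least $(1-\varepsilon)\nu$, and the policies of Proposition 3.4.

For each item $i$, sort the bins as $j_1,\dots,j_m$ by nonincreasing $p(i,j)$. Put

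$$T_{ik}=\{j_1,\dots,j_k\},\qquad \Delta_{ik}=p(i,j_k)-p(i,j_{k+1})\ge0,$$

with $p(i,j_{m+1})=0$. For a vector $z$ indexed by bins, write $z(T)=\sum_{j\in T}z_j$.

*The potential.* Imagine that all bins perform independent solo runs, and let $W_{ik}=\sum_{j\in T_{ik}}Y_{ij}$. Then

$$\psi(W_{ik})\ge a_{ik}:=\rho\sum_{j\in T_{ik}}x_{ij}-m\delta,$$

and $a_{ik}\le\rho$. Let $Q_{ik}$ be the quadratic that Lemma 3.2 gives for $W_{ik}$ and $a_{ik}$. These quadratics stay fixed from now on.

For a vector $R$ of residual capacities after item $i$, define

$$\Phi_i(R)=\sum_{i'>i}\sum_k\Delta_{i'k}\,E\big[Q_{i'k}(W_{i'k})\big],$$

where the expectation is over independent solo runs that continue from $R$. Then $\Phi_n=0$. Since every $p(i,j)$ is at most $\nu$, Lemma 3.2 gives

$$\Phi_0(c)\ge\sum_{i,k}\Delta_{ik}a_{ik}\ge\big(\rho(1-\varepsilon)-nm\delta\big)\nu.\tag{4}$$

*One step of the algorithm.* Let $R$ be the actual residual capacities before item $i$. They determine the vector of offers $Y=(Y_{ij})_{j\in J}$.

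Consider vectors $z\in[0,1]^J$ that vanish wherever $Y$ does. Let $\varphi(z)$ be the expectation of $\Phi_i$ when each bin $j$ reserves space for $i$ independently with probability $z_j$. Put

$$H(z)=\sum_k\Delta_{ik}\min\big(1,z(T_{ik})\big)+\varphi(z).$$

Because $Q_{ik}(w)\le\min(1,w)$, we have $H(Y)\ge\Phi_{i-1}(R)$.

The function $\varphi$ is multilinear, and we claim that its mixed second derivatives are nonpositive. Indeed, $Q_{i'k}$ is a concave quadratic and the solo runs are independent. So $E[Q_{i'k}(W_{i'k})]$, as a function of the residual capacities $R'$ after item $i$, consists of two kinds of terms:

- terms that depend on at most one bin;
- negative multiples of products $\mu_j(R'_j)\,\mu_{j'}(R'_{j'})$ with $j\ne j'$.

By Lemma 3.5, a reservation in bin $j$ does not increase $\mu_j$, and likewise for $j'$. Hence each product has a nonnegative mixed difference, and the claim follows. In particular, $\varphi$ is convex along every direction $e_j-e_{j'}$, where $e_j$ is the unit vector of bin $j$.

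Start from $z=Y$. While $z$ has at least two fractional coordinates, let $j$ and $j'$ be the first two of them in the order $j_1,\dots,j_m$. Consider the segment of $[0,1]^J$ through $z$ in direction $e_j-e_{j'}$.

If $T_{ik}$ contains both or neither of $j,j'$, then $z(T_{ik})$ is constant on the segment. Otherwise $T_{ik}$ contains $j$, and all its other coordinates are integral. Then $\min(1,z(T_{ik}))$ equals 1 throughout the segment or equals $z_j$ throughout it. So $H$ is convex on the segment. We move $z$ to an endpoint at which $H$ is no smaller, and at least one more coordinate becomes integral.

If a single fractional coordinate remains, $H$ is linear in it for the same reason, and we round it without decreasing $H$.

We obtain $A\in\{0,1\}^J$ with $H(A)\ge\Phi_{i-1}(R)$. Every bin with $A_j=1$ reserves space for $i$. This is possible because its offer was positive. The item is assigned to the most profitable of these bins, if there is one, and the other reservations stay unused. The profit gained is exactly $\sum_k\Delta_{ik}\min(1,A(T_{ik}))$. Thus the new residual capacities $R'$ satisfy

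$$(\text{profit from item } i)+\Phi_i(R')\ge\Phi_{i-1}(R).$$

*Profit and running time.* Summing over $i$, the total profit is at least $\Phi_0(c)$. With $\varepsilon=10^{-5}$ and $\delta=10^{-5}/(nm)$, the bound (4) is at least $0.729\,\nu$. Letting $\varepsilon,\delta\to0$ gives $opt\ge\rho\nu$.

Integral coordinates of $Y$ are never changed. So the residual capacity of each bin always lies in the support of its solo run, which has at most $n+1$ points. Evaluating $H$ requires only the first two moments of each later offer, and these are computed by dynamic programming over those supports. Hence the algorithm runs in polynomial time. $\square$

## 4 Instances with Two Sizes

**Theorem 4.1** *For every integer $r\ge2$, the integrality gap of (1) on $\{1,r\}$-instances is exactly $4/5$.*

**Theorem 4.2** *There is a randomized $0.826$-approximation algorithm for $\{1,r\}$-instances, where $r$ is part of the input.*

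### 4.1 Rounding the big items

Replace each bin $j$ by $\min(n,\lfloor c(j)/r\rfloor)$ bins of capacity $r$ and one bin of capacity $c(j)\bmod r$. The new bins admit those items of $I(j)$ that fit in them, at the same profits.

A set fits in the old bin if and only if it can be divided among the new ones. So $opt$ is unchanged and $\nu$ does not decrease. We may therefore assume that all capacities are at most $r$. A bin then holds either one big item or small items only.

For $U\subseteq J$, let $f(U)$ be the maximum profit of an assignment of small items to the bins in $U$. This is a maximum-weight bipartite matching problem, with $\min(n,c(j))$ copies of each bin $j$. The maximum weight of a bipartite matching is a monotone submodular function of the set of available nodes on one side [19]. Hence $f$ is monotone and submodular. Also $0\le f\le opt$.

For $\xi\in[0,1]^J$, let $F(\xi)=E[f(U)]$, where $U$ contains each bin $j$ independently with probability $\xi_j$.

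**Lemma 4.3** *Let $(u_{ij})$ be a fractional matching of big items to admissible bins, and let $q_j=\sum_iu_{ij}$. A feasible assignment of expected profit at least*

$$\sum_{i,j}p(i,j)u_{ij}+F(\mathbf 1-q)\tag{5}$$

*can be sampled in polynomial time.*

**Proof:** Among the fractional edges choose a cycle or, if there is none, a path between two leaves. Change $u$ by $+t$ and $-t$ alternately along it. Choose $t$ at random, with mean zero, from the two extreme values that keep all edges in $[0,1]$. At a leaf all other edges have value 0, so $u$ remains a fractional matching. At least one more edge becomes integral.

The value $q_j$ changes only if bin $j$ is an end of the path. If both ends are bins, the path has even length, and the two changes are opposite. Since $F$ is multilinear with nonpositive mixed second derivatives, (5) is convex in $t$. So its expectation does not decrease.

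Once $u$ is integral, we assign the small items optimally to the unmatched bins. The resulting profit is (5). $\square$

### 4.2 The integrality gap

**Lemma 4.4** *Let $z_j,t_j\in[0,1]$ satisfy $X=\sum_jz_jt_j\le1$. Let $B_j$ be independent $0/1$ variables with $\Pr[B_j=0]=\frac45(1-z_j)$. Then*

$$E\Big[\min\Big(1,\sum_jt_jB_j\Big)\Big]\ge\frac45X.$$

**Proof:** Fix $z$ and $X$. The expected deficit $E[\max(0,1-\sum_jt_jB_j)]$ is convex in $t$. So it is maximized at a vertex of the polytope $\{t: 0\le t_j\le1,\ \sum_jz_jt_j=X\}$. A vertex has at most one fractional coordinate.

Let $K$ be the set of coordinates equal to 1, and let $k=|K|$. Let $x_0=z_jt_j$ for the fractional coordinate $j$, or $x_0=0$ if there is none. Since $\Pr[B_j=1]\ge z_j$, the expected deficit is at most

$$(1-x_0)\prod_{j\in K}\frac45(1-z_j)\le\Big(\frac45\Big)^k\Big(1-\frac X{k+1}\Big)^{k+1},$$

by the inequality of arithmetic and geometric means.

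The right-hand side is convex in $X\in[0,1]$, and is at most 1 at $X=0$. At $X=1$ it equals $0$, $1/5$ and $128/675$ for $k=0,1,2$, and it is less than $(4/5)^3/e$ for $k\ge3$. All these values are at most $1/5$. So the expected deficit is at most $1-\frac45X$. $\square$

**Proof of Theorem 4.1:** Let $(x,y)$ be an optimal solution of (1). Apply Lemma 4.3 with $u_{ij}=\frac45x_{ij}$ for the big items. The first term of (5) is $4/5$ of their LP profit. It remains to show that $F(\mathbf 1-q)$ is at least $4/5$ of the LP profit of the small items.

Let $z_j=1-\sum_{i\text{ big}}x_{ij}$, so that $q_j=\frac45(1-z_j)$. The number $z_j$ is the weight of the sets of bin $j$ that contain no big item. For a small item $i$, put $t_{ij}=x_{ij}/z_j$, or $t_{ij}=0$ if $z_j=0$. Then $t_{ij}\le1$ and $\sum_{i\text{ small}}t_{ij}\le c(j)$.

Given $U\subseteq J$, let each small item take up to $t_{ij}$ from each bin $j\in U$, in order of profit, until it has one unit in total. This is a fractional assignment of unit-size items, so there is an integral one of at least the same profit. With $T_{ik}$ and $\Delta_{ik}$ as in Section 3.3,

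$$f(U)\ge\sum_{i\text{ small}}\sum_k\Delta_{ik}\min\Big(1,\sum_{j\in T_{ik}\cap U}t_{ij}\Big).$$

Applying Lemma 4.4 to each term gives

$$F(\mathbf 1-q)\ge\frac45\sum_{i\text{ small}}\sum_jp(i,j)x_{ij}.$$

Thus $opt\ge\frac45\nu$. Proposition 5.1 below shows that this is tight for every $r\ge2$. $\square$

### 4.3 An algorithm that beats the integrality gap

**Proof of Theorem 4.2:** Let

$$\tau=7/4,\qquad\alpha=\tau e^{1-\tau},\qquad\varepsilon=10^{-5}.$$

Both $\alpha$ and $1-e^{-\tau}$ lie between $0.8262$ and $1$. Let $K=\lceil\tau m^2/\varepsilon\rceil$, $\eta=\tau/K$ and $\gamma_t=(1-\eta)^{K-t}$. Start with $\xi^0=0$, and for $t=1,\dots,K$ do the following.

1. For each bin $j$, let $d_j=E[f(U\cup\{j\})-f(U)]$, where $U$ is drawn according to $\xi^{t-1}$. Compute an estimate $\tilde d_j$ by sampling.
2. Find a matching $M_t$ of big items to admissible bins that maximizes $\frac\alpha\tau\,p(M)+\gamma_t\sum_{j\text{ unmatched}}\tilde d_j$, where $p(M)$ is the profit of the matching $M$. This is a maximum-weight matching problem.
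3. Set $1-\xi^t_j=e^{-\eta}(1-\xi^{t-1}_j)$ for the bins unmatched by $M_t$, and $\xi_j^t=\xi_j^{t-1}$ for the others.

Finally, apply Lemma 4.3 to $u=\frac\alpha K\sum_t\chi(M_t)$, where $\chi(M)$ is the incidence vector of $M$.

The sampled values lie in $[0,opt]$. By Hoeffding's inequality, polynomially many samples make all the estimates accurate to within $\varepsilon\cdot opt/m$, with probability at least $1-\varepsilon$. Assume that this event occurs.

Write $opt=p(M^*)+f(U^*)$, where $M^*$ matches the big items of an optimal solution and $U^*$ is the set of remaining bins. Let $F_t=F(\xi^t)$. Let $D_t$ be the sum of the $d_j$ in round $t$ over the bins unmatched by $M_t$.

Monotonicity and submodularity give $\sum_{j\in U^*}d_j\ge f(U^*)-F_{t-1}$. Comparing $M_t$ with $M^*$ therefore yields

$$\frac\alpha\tau\,p(M_t)+\gamma_tD_t\ge\frac\alpha\tau\,p(M^*)+\gamma_t\big(f(U^*)-F_{t-1}\big)-2\varepsilon\cdot opt.\tag{6}$$

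Step 3 adds each unmatched bin to the random set independently with probability $1-e^{-\eta}\in[\eta(1-\eta),\eta]$. Counting only the outcomes in which exactly one bin is drawn, and using $D_t\le m\cdot opt$, we get

$$F_t-F_{t-1}\ge\eta(1-\eta)^mD_t\ge\eta D_t-\eta^2m^2\,opt\ge\eta D_t-\eta\varepsilon\cdot opt.\tag{7}$$

Since $\gamma_{t-1}=(1-\eta)\gamma_t$ and $\gamma_t\le1$, inequalities (6) and (7) give

$$\gamma_tF_t-\gamma_{t-1}F_{t-1}+\frac\alpha K\,p(M_t)\ge\eta\gamma_tf(U^*)+\frac\alpha K\,p(M^*)-3\eta\varepsilon\cdot opt.$$

Now sum over $t$. We have $\gamma_K=1$, $F_0=0$ and $\sum_t\eta\gamma_t=1-(1-\eta)^K\ge1-e^{-\tau}$. Hence

$$F_K+\sum_{i,j}p(i,j)u_{ij}\ge(1-e^{-\tau})f(U^*)+\alpha\,p(M^*)-3\tau\varepsilon\cdot opt\ge0.8261\,opt.$$

Suppose bin $j$ is matched in a fraction $s$ of the rounds. Then $q_j=\alpha s$, and

$$1-\xi^K_j=e^{-\tau(1-s)}=e^{1-\tau}e^{\tau s-1}\ge e^{1-\tau}\tau s=q_j.$$

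So $F(\mathbf 1-q)\ge F_K$, and (5) is at least $0.8261\,opt$. Allowing for the failure probability $\varepsilon$, the expected profit is at least $0.826\,opt$. $\square$

## 5 Upper Bounds on the Integrality Gap

In both instances below, sizes and profits are bin-independent, and every item is admissible wherever it fits.

**Proposition 5.1** *For every $r\ge2$ there is a $\{1,r\}$-instance with unit profits and $opt\le\frac45\nu$.*

**Proof:** Take two bins, of capacities 1 and $r$, two small items and one big item. The total size exceeds the total capacity, so $opt\le2$.

In (1), let the first bin take each small item alone with weight $1/2$. Let the second bin take both small items with weight $1/2$, and the big item with weight $1/2$. This solution is feasible and has value $5/2$. $\square$

A third size pushes the gap below $4/5$.

**Theorem 5.2** *There is an MKAR instance with item sizes $1,4,8$ and $opt\le\frac{15}{19}\nu$. Hence the integrality gap of (1) is at most $15/19$, both for divisible instances and for general GAP.*

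**Proof:** There are three bins, of capacities $1$, $4$ and $8$. Items $a_1,a_2,a_3$ have size 1 and profit 1. Item $b$ has size 4 and profit 2. Item $d$ has size 8 and profit 2. The total profit is 7.

An assignment that omits $b$ or $d$ has profit at most 5. If both are packed, they fill the two larger bins, and at most one $a_k$ is packed. So $opt\le5$.

Consider the following weights.

| Capacity | Sets and their weights |
|---|---|
| 1 | $\{a_1\},\{a_2\},\{a_3\}$, each with weight $1/3$ |
| 4 | $\{a_1,a_2,a_3\}$ with weight $1/3$, and $\{b\}$ with weight $2/3$ |
| 8 | $\{a_1,a_2,a_3,b\}$ with weight $1/3$, and $\{d\}$ with weight $2/3$ |

Each of $a_1,a_2,a_3,b$ is used to extent 1, and $d$ is used to extent $2/3$. So this is a feasible solution of (1), and $\nu\ge3+2+4/3=19/3$. $\square$

## 6 Conclusions

Divisibility remains useful under assignment restrictions, although the problem is APX-hard. It raises the approximation ratio from about $0.632$ to $0.729$ for any number of sizes, and to $0.826$ for sizes $\{1,r\}$. The configuration LP has gap exactly $4/5$ for two divisible bin-independent sizes, and is strictly weaker for three.

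The exact gap for divisible instances, which lies between $35/48$ and $15/19$, remains open. Our proof of Theorem 3.1 also needs a single item order that suits all bins. It does not cover instances in which every $\ell(i,j)$ is a power of two but the bins disagree on which of two items is larger. It would be interesting to obtain a comparable ratio for these instances, or for MKAR with arbitrary sizes.

## References

[1] J. Aerts, J. Korst and F. Spieksma, Approximation of a retrieval problem for parallel disks, *CIAC 2003*.

[2] A. Ageev and M. Sviridenko, An 0.828-approximation algorithm for the uncapacitated facility location problem, *Discrete Applied Mathematics* 93, 1999.

[3] A. Ageev and M. Sviridenko, Pipage rounding: a new method of constructing algorithms with proven performance guarantee, *J. Combinatorial Optimization* 8, 2004.

[4] I. Beniaminy, *Approximation Algorithms for Generalized Assignment Problems*, M.Sc. thesis, The Open University of Israel, 2005.

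[5] M. Braverman, M. Derakhshan, T. Pollner, A. Saberi and D. Wajc, New philosopher inequalities for online Bayesian matching, via pivotal sampling, *SODA 2025*; arXiv:2407.15285.

[6] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák, Maximizing a monotone submodular function subject to a matroid constraint, *SIAM J. Computing* 40, 2011.

[7] D. Chakrabarty and G. Goel, On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP, *SIAM J. Computing* 39, 2010.

[8] C. Chekuri and S. Khanna, A PTAS for the multiple knapsack problem, *SODA 2000*.

[9] E. G. Coffman, M. R. Garey and D. S. Johnson, Bin packing with divisible item sizes, *J. Complexity* 3, 1987.

[10] P. Detti, A polynomial algorithm for the multiple knapsack problem with divisible item sizes, *Information Processing Letters* 109, 2009.

[11] U. Feige and J. Vondrák, Approximation algorithms for allocation problems: improving the factor of $1-1/e$, *FOCS 2006*.

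[12] M. Feldman, Guess free maximization of submodular and linear sums, *Algorithmica* 83, 2021.

[13] L. Fleischer, M. Goemans, V. Mirrokni and M. Sviridenko, Tight approximation algorithms for maximum separable assignment problems, *Mathematics of Operations Research* 36, 2011.

[14] R. Gandhi, S. Khuller, S. Parthasarathy and A. Srinivasan, Dependent rounding and its applications to approximation algorithms, *J. ACM* 53, 2006.

[15] T. Gonzalez and S. Sahni, Preemptive scheduling of uniform processor systems, *J. ACM* 25, 1978.

[16] J. Naor, A. Srinivasan and D. Wajc, Online dependent rounding schemes for bipartite matchings, with applications, *SODA 2025*; arXiv:2301.08680.

[17] Z. Nutov, I. Beniaminy and R. Yuster, A $(1-1/e)$-approximation algorithm for the generalized assignment problem, *Operations Research Letters* 34, 2006.

[18] H. Scarf, A min-max solution of an inventory problem, in *Studies in the Mathematical Theory of Inventory and Production*, Stanford University Press, 1958.

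[19] L. S. Shapley, Complements and substitutes in the optimal assignment problem, *Naval Research Logistics Quarterly* 9, 1962.

[20] D. B. Shmoys and É. Tardos, An approximation algorithm for the generalized assignment problem, *Mathematical Programming* 62, 1993.

[21] V. Viswanathan, Improved hardness results for Nash social welfare, budgeted allocation and GAP via the Unique Games Conjecture, arXiv:2605.27098, 2026.
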